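# The Price of Differential Privacy for Outlier Analysis in Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately distance-based outliers can be analyzed across subspaces under differential privacy. A database has $N$ records and $d$ attributes, and a record is an outlier in a subspace if it has fewer than $k$ neighbors there. We study the two tasks of Okada, Fukuchi, Kakizaki and Sakuma: counting the outliers in each $w$-dimensional subspace, and discovering the $h$ subspaces with the most outliers. For constant $w\ge2$ and sufficiently large polylogarithmic $k$, the optimal errors are
$$\min\{N,\ d^{w/2}/\epsilon,\ \sqrt{Nd}/\epsilon\}\qquad\text{and}\qquad\min\{N,\ \sqrt h/\epsilon,\ \sqrt{Nd}/\epsilon\},$$
up to polylogarithmic factors and an arbitrarily small power of $N$ in the last term. We also obtain the optimal errors under pure privacy. In particular, the outlier counts of all two-dimensional subspaces require nearly $d$ records, although all two-way contingency tables can be released from about $\sqrt d$ records. The proof constructs a locally decodable code over the reals, of nearly linear length, whose decoder is an outlier count. For every constant $k$, including $k=1$, we prove a weaker, superpolylogarithmic separation from counting queries.

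## 1 Introduction

A differentially private mechanism cannot point to an isolated record. Okada, Fukuchi, Kakizaki and Sakuma [1] therefore proposed to report where outliers occur: how many lie in a given subspace, and which subspaces contain the most. They identified the number of subspaces as a main obstacle, because each query consumes part of the privacy budget.

For counting queries, this obstacle can be largely removed. Private multiplicative weights [6] answers polynomially many of them with error about $\sqrt N d^{1/4}$. This covers every cell of every $w$-way contingency table. The outlier count of a subspace is a function of that table and has low sensitivity, so one may hope for the same accuracy.

We show that this hope fails by essentially the largest possible margin. Once $k$ exceeds a polylogarithmic threshold, the best mechanisms for subspace outlier analysis are, nearly, those that use nothing about the queries except their sensitivity.

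### 1.1 Related Works

The study [1] bounds the global sensitivity of an outlier count by means of the kissing number. It gives a smooth sensitivity mechanism for one count and an iterated exponential mechanism for top-$h$ discovery. It does not prove lower bounds for many subspaces. A different task, classifying query points as outliers, is treated in [19].

Fingerprinting gives tight lower bounds for counting queries and marginals [9, 10, 13], and for selecting the largest column sums [11]. Our Lemma 1 is a version of this method, in the score form of Cai, Wang and Zhang [12]. A lower bound inherited from polynomially many counting queries cannot exceed $\tilde O(\sqrt N d^{1/4})$ at $\epsilon=1$.

For arbitrary queries of sensitivity one, Dwork, Rothblum and Vadhan [5] achieve error $\tilde O(\sqrt{Nd}/\epsilon)$. The same gap between the two classes appears in the bounds of [8]. De [7] separated the classes under pure privacy, with queries designed for that purpose. In our problem the queries are fixed, and only the data can be designed.

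Our code is a locally decodable code [14] of matching vector type [15, 16]. It uses Behrend's spheres [17], as do the matching families of Dvir, Gopalan and Yekhanin [16]. Our use of short test vectors to reach nearly full density was suggested by Alon, Moitra and Sudakov [18]. Lower bounds for approximate local decoding over the reals are given in [20].

### 1.2 Our Contribution

**Counting outliers in all subspaces.** Theorem 3 gives nearly matching bounds for releasing all counts. When $d^{w-1}\le(N/k)^{1-\eta}$, independent Gaussian noise is optimal up to polylogarithmic factors. When $d\ge N^{1+\eta}$, no mechanism improves on the trivial error $N$ by more than a polylogarithmic factor, even for $w=2$.

**Discovery of subspaces.** Theorem 5 gives the corresponding bounds for top-$h$ discovery. It shows that the mechanism of [1] is optimal under pure privacy, up to polylogarithmic factors, jointly in $k$, $h$ and $\epsilon$.

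**Constant thresholds.** These two theorems assume that $k$ is at least polylogarithmic. For every fixed $k\ge1$, Theorem 4 shows that the error can exceed $\sqrt N d^{1/4}$ by a factor $N^{\Omega(1/\log\log N)}$. We do not determine the optimal rate for constant $k$.

The hard databases are categorical. The lower bounds therefore also apply to counting the records that lie in small cells of contingency tables.

## 2 Differential Privacy

Two databases $X,X'\in\mathcal D^N$ are neighbors if they differ in one record.

**Definition 1** ([2, 3]). A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in T]\le e^\epsilon\Pr[\mathcal A(X')\in T]+\delta$ for all neighbors $X,X'$ and all events $T$.

Throughout, $0<\epsilon\le1$. The global sensitivity of a real-valued query is its largest change between neighbors.

### 2.1 Sensitivity-based Methods

All our upper bounds come from known mechanisms. In this subsection, $\tilde O$ hides factors polylogarithmic in $N$, $F$, $\log|\mathcal D|$ and, if $\delta>0$, $1/\delta$. Each guarantee holds with probability at least $9/10$.

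**Theorem 1** ([2, 3, 4, 5]). *Consider $F$ queries of global sensitivity at most $\Delta$.*

1. *All can be answered within $\tilde O(\Delta F/\epsilon)$ if $\delta=0$, and within $\tilde O(\Delta\sqrt{\min\{F,N\log|\mathcal D|\}}/\epsilon)$ if $\delta>0$.*
2. *Running the exponential mechanism $h$ times without replacement selects $h$ queries whose values are at least the $h$-th largest value minus $E$. Here $E=\tilde O(\Delta h/\epsilon)$ if $\delta=0$, and $E=\tilde O(\Delta\sqrt h/\epsilon)$ if $\delta>0$.*

**Theorem 2** ([6]). *For $\epsilon=1$ and $\delta>0$, any $F$ counting queries can be answered within $\tilde O(\sqrt N\log^{1/4}|\mathcal D|)$.*

### 2.2 Fingerprinting Method

A *spin* is a random variable with values in $\{-1,1\}$. We call $\mu:\mathbb R\to[-1,1]$ *$J$-regular* if it is continuously differentiable and $(\mu')^2\le J(1-\mu^2)$. For a matrix, $\|\cdot\|$ denotes the operator norm.

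**Lemma 1.** *Let $U=(u_{ab})$ be an $m\times D$ matrix of independent $\mathcal N(0,\alpha^2)$ entries, where $K=mD\ge20000$. Let $\Psi$ be a fixed $n_1\times m$ matrix. Given $U$, let $\zeta$ be an $n_1\times D$ array of independent spins, where $\zeta_{ib}$ has mean $\mu_i((\Psi U)_{ib})$ and each $\mu_i$ is $J$-regular.*

*Let $M(\zeta)\in[0,1]^{m\times D}$ be $(\epsilon,\delta)$-differentially private with respect to the rows of $\zeta$. Suppose that, with probability at least $0.89$,*
$$\sum_{a,b}M_{ab}\ge K/5,\qquad M_{ab}=0\ \text{ whenever }u_{ab}<0.4\alpha. \tag{1}$$
*Then*
$$100\,\alpha\|\Psi\|\sqrt{Jn_1}\,\big(\epsilon/\sqrt K+\delta\big)\ge1.$$
*If $\delta=0$, then also $K\le5000\,\epsilon n_1$.*

*Proof.* On the event (1), $\langle M,U\rangle\ge0.08\alpha K$. In all cases $\langle M,U\rangle\ge-W$, where $W=\sum_{a,b}\max\{-u_{ab},0\}$. This variable has mean at most $0.4\alpha K$ and standard deviation at most $\alpha\sqrt K$. Hence
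$$\mathbb E\langle M,U\rangle\ge(0.89\cdot0.08-0.11\cdot0.4)\alpha K-\alpha\sqrt K\ge\alpha K/50. \tag{2}$$

Define the score $\xi_{ib}=\zeta_{ib}\mu_i'/(1+\zeta_{ib}\mu_i)$, with $\mu_i,\mu_i'$ evaluated at $(\Psi U)_{ib}$. Note that $\mu_i'=0$ wherever $\mu_i=\pm1$. Given $U$, the scores are independent, with mean zero and variance at most $J$. The function $\mathbb E[M\mid U]$ is a polynomial in the means of the spins, so it has bounded continuous derivatives. Gaussian integration by parts gives
$$\mathbb E\langle M,U\rangle=\alpha^2\sum_{a,b}\mathbb E\,\frac{\partial\,\mathbb E[M_{ab}\mid U]}{\partial u_{ab}}=\alpha^2\sum_i\mathbb EZ_i,\qquad Z_i=\langle(\Psi M)_i,\xi_i\rangle .$$

Let $M'$ be the output when row $i$ is resampled given $U$, and put $Z_i'=\langle(\Psi M')_i,\xi_i\rangle$. Given $U$, the matrix $M'$ is independent of $\xi_i$ and has the law of $M$. Thus $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le(J\,\mathbb E\|(\Psi M)_i\|^2)^{1/2}$.

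Now condition on $U$ and on both arrays. Then $|Z_i|$ and $|Z_i'|$ are at most $\sqrt K\|\Psi_i\|\|\xi_i\|$. Integrate Definition 1 over the positive and negative tails, use $e^\epsilon-1\le2\epsilon$, and remove the conditioning. This gives
$$\mathbb EZ_i\le\mathbb EZ_i'+2\epsilon\,\mathbb E|Z_i'|+2\delta\sqrt K\,\|\Psi_i\|\sqrt{JD}.$$
We have $\sum_i\|(\Psi M)_i\|^2\le K\|\Psi\|^2$ and $\sum_i\|\Psi_i\|^2\le m\|\Psi\|^2$. By Cauchy–Schwarz,
$$\mathbb E\langle M,U\rangle\le2\alpha^2\|\Psi\|\sqrt{Jn_1K}\,(\epsilon+\delta\sqrt K).$$
With (2), this proves the first claim.

If $\delta=0$, the law of $M$ on any array is at most $e^{\epsilon n_1}$ times its law on one fixed array. Hence, for $x>0$,
$$\exp(x\,\mathbb E\langle M,U\rangle)\le\mathbb Ee^{x\langle M,U\rangle}\le\exp(\epsilon n_1+x^2\alpha^2K/2).$$
Optimizing $x$ gives $\mathbb E\langle M,U\rangle\le\alpha\sqrt{2\epsilon n_1K}$. With (2), this proves the second claim. ∎

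## 3 Problem Statement

### 3.1 Outlier Detection

We use the definitions of [1]. A subspace is a set $S\subseteq[d]$, with distance
$$dist_S(\boldsymbol x,\boldsymbol y)=\Big(|S|^{-1}\sum_{i\in S}(x_i-y_i)^2\Big)^{1/2}.$$

**Definition 2.** A record is an *outlier in $S$* if fewer than $k$ other records lie within distance $r$ of it. Records at the same location count as neighbors. The number of outliers is $q_{count}(X,k,r,S)$.

We fix a constant $w\ge2$ and consider all subspaces of size $w$. The domain is $\mathcal D=V^d$, where $V\subset\mathbb R$ has size $N^{O(1)}$ and contains $N$ values whose pairwise gaps exceed $r\sqrt w$. An example is $V=[N]$ with $r<1/\sqrt w$.

The lower bounds use only these $N$ values. A subspace then partitions the records into *cells* of equal projections, and a cell of size $x$ contributes
$$c_k(x)=x\cdot\mathbf 1[x\le k]$$
outliers.

### 3.2 Queries for Outlier Analysis

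**Scenario 1.** The mechanism reports $q_{count}$ for every subspace of size $w$. It has error $E$ if all answers are within $E$ of the true counts.

**Scenario 2.** The mechanism reports $h$ distinct subspaces of size $w$. It has error $E$ if each has a count of at least the $h$-th largest count minus $E$.

We require the guarantee on every database with probability at least $9/10$. Let $E_{all}$ and $E_{top}(h)$ be the optimal errors of $(\epsilon,\delta)$-differentially private mechanisms, with no limit on running time. Selecting the $h$ largest reported counts shows that
$$E_{top}(h)\le2E_{all}. \tag{3}$$

By [1, Theorem 4], the global sensitivity of a count is at most one plus $k$ times the kissing number of $\mathbb R^w$. Theorem 1 therefore applies with $\Delta=O(k)$, $F\le d^w$ and $\log|\mathcal D|=O(d\log N)$. Error $N$ is trivially achievable.

We assume $N,d\ge3$ and write $L=\ln(Nd)$. From now on, $\tilde O$ hides powers of $L$ and, if $\delta>0$, of $\log(1/\delta)$.

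## 4 Differentially Private Count of Outliers

**Theorem 3** (All counts). *For every $w\ge2$ and $\eta\in(0,1)$ there is a constant $C$ such that the following holds with $\Lambda=L^C$. Let $\Lambda\le k\le N/\Lambda$ and $d\ge\Lambda$. If $0<\delta\le1/N$, then*
$$\frac1\Lambda\min\Big\{N,\frac k\epsilon\sqrt{\min\{d^w,\ d(N/k)^{1-\eta}\}}\Big\}\le E_{all}\le\tilde O\Big(\min\Big\{N,\frac k\epsilon\sqrt{\min\{d^w,\ dN\}}\Big\}\Big).$$
*If $\delta=0$, then*
$$\Lambda^{-1}\min\{N,kd^w/\epsilon\}\le E_{all}\le\tilde O(\min\{N,kd^w/\epsilon\}).$$

This section develops the tools. The theorem is deduced at the end of Section 5.

### 4.1 Difficulties in the Fingerprinting Method

To apply Lemma 1 at full strength, we must hide nearly $Nd$ independent real parameters in the database and make each visible in one outlier count. There are three difficulties.

First, an outlier count sees only cells of about $k$ records. Each parameter must be recoverable from such small groups, so we need a locally decodable code.

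Second, Lemma 1 differentiates with respect to the message. We therefore need a code over the reals with a well-conditioned encoding matrix.

Third, the code symbols can be polynomially large, while cell sizes are small. We must reduce the symbols modulo $2\pi$ and add them using independent bits whose probabilities vary smoothly. The errors at the wraparound points must not swamp a signal that may be nearly as small as $N^{-1/2}$.

### 4.2 A Locally Decodable Code over the Reals

Let $p$ be an odd prime and $G=\mathbb Z_p^s$. For $a\in\mathbb Z^s$ and $z\in G$, put $\varphi_a(z)=\cos(2\pi\langle a,z\rangle/p)$.

**Definition 3.** An *isolating system* is a finite set $\Omega\subset\mathbb Z^s$ with a subgroup $H_a\le G$ for each $a\in\Omega$, satisfying the following condition. If $c=a+a'$ with $a'\in\Omega$, or $c=a-a'$ with $a'\in\Omega\setminus\{a\}$, then some $v\in H_a$ has $\langle c,v\rangle\not\equiv0\pmod p$.

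A character that is nontrivial on $H_a$ sums to zero on each coset of $H_a$. Since $2\varphi_a\varphi_{a'}=\varphi_{a+a'}+\varphi_{a-a'}$, every coset $\Gamma$ of $H_a$ satisfies
$$\sum_{z\in\Gamma}\varphi_a(z)\varphi_{a'}(z)=\frac{|\Gamma|}2\,\mathbf 1[a=a']\qquad(a'\in\Omega). \tag{4}$$
Thus $u_a$ can be read from the codeword $\sum_{a'}u_{a'}\varphi_{a'}$ on any single coset of $H_a$.

**Lemma 2.** *For every $\eta>0$ there is an integer $t$ such that, for all sufficiently large $m_0$, there is an isolating system with*
$$|\Omega|=m_0,\qquad|G|\le m_0^{1+\eta},\qquad|H_a|=p^t\le(\ln m_0)^{t(t+3)}\ \text{ for all }a.$$

*Proof.* Fix $t>2/\eta$, and let $s$ be the least integer with $s^{ts-2t-1}\ge m_0$. The nonzero vectors of $\{0,\dots,s^t-1\}^s$ have fewer than $s^{2t+1}$ distinct squared norms. Hence $m_0$ of them have a common norm. Let these form $\Omega$, and choose a prime $p$ with $2s^{t+2}<p\le4s^{t+2}$.

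Expand $a\in\Omega$ in base $s$:
$$a=\sum_{\tau=0}^{t-1}s^\tau v_\tau,\qquad v_\tau\in\{0,\dots,s-1\}^s.$$
Let $H_a$ be a $t$-dimensional subspace of $G$ containing all the $v_\tau$.

For $c$ as in Definition 3, the integer $\langle c,a\rangle$ is positive. Indeed, $\langle a+a',a\rangle\ge\|a\|^2$ and $\langle a-a',a\rangle=\|a-a'\|^2/2$. So some integer $\langle c,v_\tau\rangle$ is nonzero. Its absolute value is at most $2s^{t+2}<p$, so it is nonzero modulo $p$.

As $m_0\to\infty$, we have $\ln m_0=(t+o(1))s\ln s$ and $\ln|G|=(t+2+o(1))s\ln s$. This gives the bound on $|G|$. The bound on $p^t$ follows from $4\le s\le\ln m_0$. ∎

### 4.3 Constant Thresholds

We first give a simple decoder. It works for every $k$, but it loses a factor exponential in $|H_a|$.

**Theorem 4** (Constant thresholds). *There is $c>0$ such that, for $w=2$ and every fixed $k\ge1$, there are infinitely many pairs $(N,d)$ with $d\le N^2$ for which*
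$$E_{all}\ge\sqrt N\,d^{1/4}\cdot N^{c/\log\log N}\qquad\text{whenever }\epsilon\le1,\ \delta\le1/N.$$

*Proof.* Let $p=2t+1$ be a large prime and $s=13^{12}t$. Let $\Omega$ be the set of vectors of weight $t$ in $\{0,1\}^s$, and let $H_a$ be the line spanned by $a$. This system is isolating, because $\langle c,a\rangle\in[1,2t]$ for every $c$ in Definition 3.

Put $m=|\Omega|$, so that $13^{4p}\le m\le2^s$. Put
$$g=p^s,\qquad D=\lceil g^2/m\rceil,\qquad\alpha=p^{-3},\qquad\lambda=p/2.$$
Draw $U$ as in Lemma 1 and set $y_{zb}=\sum_a\varphi_a(z)u_{ab}$. For each $a$, number the $g/p$ cosets of $H_a$, and number the points of each coset by $[p]$.

There is a data attribute for each $b\in[D]$, and an index attribute $(a,I)$ for each $a\in\Omega$ and $I\subseteq[p]\times\{0,1\}$. For each $(z,\theta,i)\in G\times\mathbb Z_p\times\{0,1\}$, create a record as follows, where $c_\theta=\cos(2\pi\theta/p)$.

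- Attribute $b$ is $(1-\zeta)/2$ for a fresh spin $\zeta$. Its mean is $\cos(c_\theta y_{zb})$ if $i=0$, and $\sin(c_\theta y_{zb})$ if $i=1$.
- Attribute $(a,I)$ is the number of the coset $z+H_a$, provided that $\theta=\langle a,z\rangle$ and that the pair (number of $z$ in its coset, $i$) lies in $I$. Otherwise it is a special value $\bot$.

For each coset number $v$, add $k$ records with all index attributes $v$ and all data attributes $1$. In the same way, add $k+1$ records for each of the pairs $(v,0)$, $(\bot,0)$ and $(\bot,1)$. For large $p$ we have $2pg\le N\le3pg$ and $d\le2g^2/m$.

Fix $a$ and $b$. Each coset $\Gamma$ of $H_a$ carries $2p$ spins $\zeta_{z,i}$, from the records with $\theta=\langle a,z\rangle$. The outlier count in $\{(a,I),b\}$ is exactly $k$ times the number of cosets whose spins in $I$ are all $+1$. Define
$$\Xi_\Gamma=\operatorname{Im}\prod_{z\in\Gamma}(\zeta_{z,0}+\mathrm i\,\zeta_{z,1}).$$
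By (4), $\mathbb E[\Xi_\Gamma\mid U]=\sin(\lambda u_{ab})$. Substituting $\zeta=2\cdot\mathbf 1[\zeta=1]-1$ writes $\Xi_\Gamma$ as a linear combination of the indicators that all spins in $I$ are $+1$. The coefficients do not depend on $\Gamma$, and their absolute values sum to at most $6^p$.

Suppose a mechanism has error $0.01g\alpha6^{-p}$. When it succeeds, its answers give the average of $\Xi_\Gamma$ over the cosets within $0.02\lambda\alpha$. Since $|\Xi_\Gamma|\le2^p$ and $\ln K=O(p\ln p)$, Hoeffding's inequality and Gaussian tail bounds show that the following hold with probability $1-o(1)$:

- every such average is within $0.01\lambda\alpha$ of $\sin(\lambda u_{ab})$;
- $|\lambda u_{ab}|\le0.1$ for all $a,b$;
- at least $0.3K$ entries of $U$ are at least $\alpha/2$.

Let $M_{ab}$ indicate that the estimated average is at least $0.45\lambda\alpha$. On these events, $u_{ab}\ge\alpha/2$ forces $M_{ab}=1$, and $u_{ab}<0.4\alpha$ forces $M_{ab}=0$. So (1) holds with probability at least $0.89$.

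Apply Lemma 1 with $J=1$ and $n_1=2pg$. The rows of $\Psi$ are $c_\theta(\varphi_a(z))_a$, so $\|\Psi\|^2\le2pg$ by (4). Since $K\ge g^2$ and $\delta\le1/g$, the lemma gives $400/p^2\ge1$, a contradiction.

Hence $E_{all}\ge0.01\,gp^{-3}6^{-p}$, whereas $\sqrt Nd^{1/4}\le3\sqrt p\,g\,13^{-p}$. The ratio exceeds $2^p$ for large $p$, and $\ln N=\Theta(p\ln p)$. ∎

### 4.4 Decoding with Cell Sizes

A larger threshold lets us replace the exponential loss by a polynomial one. The first step adds real numbers modulo $2\pi$ by counting spins. Near a wraparound point, we switch on enough noise to erase the signal. Wraparound then only multiplies the signal by a factor in $[0,1]$, with negligible bias.

**Lemma 3.** *Let $0<\nu\le0.1$ and $\gamma=\nu/4$. There are $J$-regular functions $\mu_1,\dots,\mu_B$, with $B=O(L/\nu^2)$ and $1\le J=O(\nu^{-2})$, and a function $\rho:\mathbb R\to[0,1]$ with the following properties.*

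1. *$\mathbb E[1-\rho(Y)]\le2\nu$ for every centered Gaussian variable $Y$.*
2. *For any reals $y_1,\dots,y_q$, if $\zeta_{ji}$ are independent spins with means $\mu_i(y_j)$, then*
$$\Big|\mathbb E\sin\Big(\gamma\sum_{j,i}\zeta_{ji}\Big)-\prod_j\rho(y_j)\cdot\sin\Big(\sum_jy_j\Big)\Big|\le2e^{-L}.$$

*Proof.* Choose $2\pi$-periodic, continuously differentiable functions $\omega$ and $\chi$, with derivatives $O(1/\nu)$, such that:

- $|\omega|\le\pi$, and $\omega(y)=y$ for $|y|\le\pi-\nu/2$;
- $\chi(y)=0$ for $|y|\le\pi-\nu$, and $\chi(y)=\pi/2$ for $\pi-\nu/2\le|y|\le\pi$.

A spin of mean $\mu$ has $\mathbb Ee^{\mathrm i\gamma\zeta}=\cos\gamma+\mathrm i\mu\sin\gamma$.

Take $B_1=\lceil2\pi/\gamma\rceil$ spins of mean $\tan(\omega(y)/B_1)/\tan\gamma$. This mean lies in $[-1/2,1/2]$ and has derivative $O(1/\nu)$, so it is $O(\nu^{-2})$-regular. Each of these spins contributes a factor of argument $\omega(y)/B_1$ and modulus at least $\cos\gamma$. Their product has argument $\omega(y)$ and modulus at least $1-B_1\gamma^2/2\ge1-\nu$.

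Take also $\lceil L/\sin^2\gamma\rceil$ pairs of spins with means $\cos\chi(y)$ and $-\cos\chi(y)$. These means are $O(\nu^{-2})$-regular. Each pair contributes the positive real factor $1-\sin^2\gamma\,\sin^2\chi(y)$.

The product of all factors is therefore $\rho(y)e^{\mathrm i\omega(y)}$ for some $\rho(y)\in[0,1]$. If $e^{\mathrm i\omega(y)}\ne e^{\mathrm iy}$, then $\chi(y)=\pi/2$ and $\rho(y)\le e^{-L}$. So the two terms in property 2 are either equal or both at most $e^{-L}$ in absolute value.

Finally, $\rho(y)\ge1-\nu$ unless $y$ is within $\nu$ of an odd multiple of $\pi$. The density of $|Y|$ is decreasing. Thus the mass of $[(2j+1)\pi-\nu,(2j+1)\pi+\nu]$ is at most $2\nu/(\pi-\nu)\le\nu$ times the mass of $[2j\pi,(2j+1)\pi-\nu]$. Summing over $j\ge0$ proves property 1. The case of variance zero is immediate. ∎

The second step expresses any bounded function of a count through outlier counts with nonnegative weights. This will let a single subspace perform the whole decoding.

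**Lemma 4.** *Let $k\ge2Q$ and $\psi:\{0,\dots,Q\}\to[-1,1]$. There are weights $\beta_{+,\tau},\beta_{-,\tau}\in[0,1]$ such that*
$$\sum_{\tau=0}^{Q-1}\big[\beta_{+,\tau}\,c_k(k-\tau+\sigma)+\beta_{-,\tau}\,c_k(k+\tau+1-\sigma)\big]-\frac k4\psi(\sigma)$$
*is the same for all $\sigma\in\{0,\dots,Q\}$.*

*Proof.* Write $\beta_{\pm,\tau}=\frac12\mp v_\tau$ with $v\in[-\frac12,\frac12]^Q$. When $\sigma$ increases from $j$ to $j+1$, the sum changes by $2kv_j+R_j(v)$, where
$$R_j(v)=\sum_{\tau>j}\beta_{+,\tau}-\sum_{\tau<j}\beta_{-,\tau}.$$
We therefore need, for $0\le j<Q$,
$$v_j=\frac{\psi(j+1)-\psi(j)}8-\frac{R_j(v)}{2k}.$$
Since $|R_j|\le Q\le k/2$, the right side defines a continuous map of the cube into itself. Brouwer's theorem gives a solution. ∎

## 5 Differentially Private Discovery of Subspaces

**Theorem 5** (Top-$h$ discovery). *For every $w\ge2$ and $\eta\in(0,1)$ there is a constant $C$ such that the following holds with $\Lambda=L^C$. Let $\Lambda\le k\le N/\Lambda$ and $\Lambda\le h\le d^w/\Lambda$. If $0<\delta\le1/N$, then*
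$$\frac1\Lambda\min\Big\{N,\frac k\epsilon\sqrt{\min\{h,\ d(N/k)^{1-\eta}\}}\Big\}\le E_{top}(h)\le\tilde O\Big(\min\Big\{N,\frac k\epsilon\sqrt{\min\{h,\ dN\}}\Big\}\Big).$$
*If $\delta=0$, then*
$$\Lambda^{-1}\min\{N,kh/\epsilon\}\le E_{top}(h)\le\tilde O(\min\{N,kh/\epsilon\}).$$

The upper bounds follow from Theorem 1 and (3). For the lower bounds we may assume $\eta\le1/w$, since decreasing $\eta$ strengthens the claim. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $w$ and $\eta$. We choose $C$ last. Under the hypotheses, a large $C$ makes $L$, $d$, $h$ and $N/k$ larger than any such constant.

### 5.1 Parameters

**Number of attributes.** Put $n=N/k$, $n_*=\min\{h,n\}$ and
$$m_0=\big\lfloor\min\{h^{1/w},\ n^{(1-\eta)/(w-1)}\}\big\rfloor,\qquad m=m_0^{w-1}\le n_*^{1-\eta}.$$
Let $j$ be the least positive integer for which $D=\lceil4h/(jm_0)^{w-1}\rceil$ is at most $d/w$. Put $K=mD$. We claim that
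$$jm_0\le d/w,\qquad4h\le j^{w-1}K\le5h,\qquad K\gtrsim\min\{h,dn^{1-\eta}\},\qquad K\gtrsim n_*. \tag{5}$$

If $j=1$, then $m_0\le h^{1/w}\le d/w$, $K\ge4h$ and $D\ge4h^{1/w}$.

If $j>1$, minimality gives $h/(jm_0)^{w-1}\gtrsim d$. Hence $D\gtrsim d$ and $(jm_0)^{w-1}\lesssim d^{w-1}/\Lambda$. It also gives $m\lesssim h/d\le h^{1-1/w}\Lambda^{-1/w}$, so the second term attains the minimum defining $m_0$. Therefore $K\gtrsim dn^{1-\eta}$. Since $d\ge m_0\gtrsim n^\eta$, also $K\gtrsim n$.

In both cases $D\ge5$, which gives the second relation in (5).

**The code.** Take the isolating system of Lemma 2, and an integer $T$ to be chosen below. A *position* is an element $z=(z_0,z_1,\dots,z_{w-1})$ of $[T]\times G^{w-1}$. Let $g$ be the number of positions. For $a=(a_1,\dots,a_{w-1})\in\Omega^{w-1}$, put
$$\varphi_a(z)=\prod_{l=1}^{w-1}\varphi_{a_l}(z_l).$$
An *$a$-block* is a set $\{z_0\}\times\Gamma_1\times\dots\times\Gamma_{w-1}$, where $\Gamma_l$ is a coset of $H_{a_l}$. The $a$-blocks partition the positions into sets of size $q=p^{t(w-1)}$.

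Let $U$ be as in Lemma 1, with rows indexed by $\Omega^{w-1}$ and with $\alpha$ chosen below. Set $y_{zb}=\sum_a\varphi_a(z)u_{ab}$ and $\lambda=q/2^{w-1}$. By (4), every $a$-block $\Gamma$ satisfies
$$\sum_{z\in\Gamma}\varphi_a(z)y_{zb}=\lambda u_{ab}. \tag{6}$$
Also by (4), the matrix $\Phi=(\varphi_a(z))_{z,a}$ has orthogonal columns, so $\|\Phi\|^2\le g$.

**The decoder.** Apply Lemma 3 with $\nu=10^{-6}/q$. Put $Q=qB$ and $P=2Qp^{w-1}B$. Apply Lemma 4 with $\psi(\sigma)=\sin(\gamma(2\sigma-Q))$. A *gadget* is an element $e$ of $\{+,-\}\times\{0,\dots,Q-1\}$. It has weight $\beta_e$ and padding size
$$\ell_{+,\tau}=k-\tau,\qquad\ell_{-,\tau}=k+\tau+1-Q.$$

**The scales.** Fix $\Lambda_0=L^{C_0}$, with $C_0$ depending only on $w$ and $\eta$, so that
$$\Lambda_0\ge\max\{qL,\ L\sqrt B,\ LP\sqrt J\}.$$
For large $C$ we have $k\ge2Q$, as Lemma 4 requires. We also have $|G|^{w-1}\le n_*^{1-\eta^2}\le n_*/\Lambda_0^{10}$. So we can choose $T$ such that
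$$\tfrac12\,\Lambda_0^{-10}\min\{n,h/\epsilon\}\le g\le\Lambda_0^{-10}\min\{n,h/\epsilon\}.$$
Set
$$\alpha=\Lambda_0^{-2}\min\{1,\sqrt K/(\epsilon g)\}\ \text{ if }\delta>0,\qquad\alpha=\Lambda_0^{-2}\ \text{ if }\delta=0.$$
Now $\epsilon g\le n_*/\Lambda_0^{10}$, and $g\ge\Lambda_0^{10}$ for large $C$. With (5), this gives
$$K\gtrsim\Lambda_0^{10}\,\epsilon g,\qquad\alpha\sqrt g\ge\Lambda_0^2. \tag{7}$$

### 5.2 Construction of the Database

There are $w$ classes of attributes. For $l<w$, class $l$ consists of $j$ identical copies of an index attribute $(l,a)$ for each $a\in\Omega$. Class $w$ consists of $D$ data attributes. By (5), at most $d$ attributes are used. Any others are constant on the whole database.

For each $a\in\Omega$, number the cosets of $H_a$ and fix a representative of each. Given a position $z$ and a gadget $e$, their *label* for attribute $(l,a)$ is the number of the coset $z_l+H_a$. When $l=1$, the label also includes $(z_0,e)$. The set $W_l$ of possible labels does not depend on $a$.

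We create five kinds of records.

1. **Signal records.** There is one for each $(z,e,\theta,i)$ with $\theta\in\mathbb Z_p^{w-1}$ and $i\in[B]$, so there are $gP$ in all. Attribute $(l,a)$ is the label if $\langle a,z_l\rangle=\theta_l$, and $\bot$ otherwise. For each $b$, draw a fresh spin $\zeta$ of mean $\mu_i(c_\theta y_{zb})$, where $c_\theta=\prod_l\cos(2\pi\theta_l/p)$. Attribute $b$ is $(1+\zeta)/2$ if $e$ has sign $+$, and $(1-\zeta)/2$ otherwise.

2. **Padding records.** There are $k+1$ for each $(z,e)$. Attribute $(l,a)$ is the label if $z_l$ is the representative of its coset of $H_a$, and $\bot$ otherwise. For each $(z,e)$, toss an independent coin with heads probability $\beta_e$. On heads, $\ell_e$ of these records have all data attributes $1$, and the rest have all data attributes $0$. On tails, all $k+1$ have all data attributes $1$.

3. **Ballast records.** Consider each tuple in $\prod_{l<w}(W_l\cup\{\bot\})\times\{0,1\}$ that contains $\bot$ or ends in $0$. Add $k+1$ records whose attributes in each class $l$ all equal the $l$-th entry of the tuple.

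4. **Marker records.** Let $N_0$ be the number of records so far, and put $R=\lceil(3N_0/k)^{1/w}\rceil\ge2$. Take $R$ new values. For each $w$-tuple of these values, add $k$ records whose attributes in each class $l$ all equal the $l$-th entry.

5. **Filler records.** All remaining records take one further new value in every attribute of every class.

The first four kinds contain $O(kgP)\le kg\Lambda_0\le N/\Lambda_0^9$ records. Hence there are more than $k$ fillers. Each attribute needs at most $N$ values, which we identify with the separated values of $V$.

Call a subspace *transversal* if it contains one attribute from each class. In a transversal subspace every marker is an outlier, so the count is at least $3N_0$. Any other subspace of size $w$ misses a class. There, every marker lies in a cell of size at least $2k$, so the count is at most $N_0$.

A transversal subspace determines a pair $(a,b)\in\Omega^{w-1}\times[D]$. Each pair comes from $j^{w-1}$ subspaces, which share one outlier count. We call it $O_{ab}$.

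### 5.3 Analysis of the Counts

Put $\kappa=kg/(4q)$. Let $\rho_{ab}\in[0,1]$ be the average over the $a$-blocks $\Gamma$ of $\prod_{z\in\Gamma}\rho(\varphi_a(z)y_{zb})$. The proof of the theorem uses the following lemma.

**Lemma 5.** *There is a number $O_*$ such that, with probability at least $0.99$, all of the following hold.*

1. *$|O_{ab}-O_*-\kappa\rho_{ab}\sin(\lambda u_{ab})|\le0.02\,\kappa\lambda\alpha$ for all $a,b$.*
2. *$|\lambda u_{ab}|\le0.1$ for all $a,b$.*
3. *At least $K/4$ pairs have both $u_{ab}\ge\alpha/2$ and $\rho_{ab}\ge0.99$.*

*Proof.* Fix $(a,b)$. Markers contribute a fixed number of outliers, and fillers contribute none. A cell containing ballast also contributes none. The remaining cells have data value $1$ and no $\bot$. They correspond to the $2Qg/q=2Bg$ pairs $(\Gamma,e)$ of an $a$-block and a gadget.

The labels of $(\Gamma,e)$ are carried by the padding records of exactly one position in $\Gamma$. They are also carried by exactly $Q$ signal records, namely $B$ for each $z\in\Gamma$. These signal records have $c_\theta=\varphi_a(z)$. Let $\sigma$ be the number of their spins for attribute $b$ that equal $+1$.

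If the padding coin shows tails, the cell has no outliers. If it shows heads, the cell has size $k-\tau+\sigma$ for $e=(+,\tau)$, and size $k+\tau+1-\sigma$ for $e=(-,\tau)$.

Given $U$, the law of $\sigma$ does not depend on $e$. By Lemma 4, the cells of $\Gamma$ contribute in expectation a constant plus $\frac k4\mathbb E[\psi(\sigma)\mid U]$. The sum of the spins is $2\sigma-Q$. Hence Lemma 3 and (6) give
$$\big|\mathbb E[O_{ab}\mid U]-O_*-\kappa\rho_{ab}\sin(\lambda u_{ab})\big|\le2\kappa e^{-L},$$
where $O_*$ depends on none of $a$, $b$ and $U$. The right side is at most $0.01\kappa\lambda\alpha$, because $\lambda\ge1$ and $\alpha\ge N^{-1/2}$ by (7).

Given $U$, the $2Bg$ cells make independent contributions in $[0,k]$. By Hoeffding's inequality, $O_{ab}$ is within $kL\sqrt{Bg}$ of its conditional mean except with probability $2e^{-L^2}$. By (7), this deviation is at most $kg\alpha/\Lambda_0\le0.01\kappa\lambda\alpha$, since $\kappa\lambda=kg/2^{w+1}$. As $K\le e^{wL}$, property 1 fails with probability at most $0.001$.

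Similarly, all $|u_{ab}|$ are at most $\alpha L$ except with probability $0.001$. This gives property 2, because $\lambda\alpha L\le1/\Lambda_0$.

Finally, $\Pr[u_{ab}\ge\alpha/2]>0.308$. So at least $0.3K$ entries are this large, except with probability $0.001$. Each $\varphi_a(z)y_{zb}$ is a centered Gaussian variable, so Lemma 3 gives $\mathbb E[1-\rho_{ab}]\le2q\nu$. By two applications of Markov's inequality, the probability that more than $0.05K$ pairs have $\rho_{ab}<0.99$ is at most $4000q\nu=0.004$. This proves property 3. ∎

*Proof of Theorem 5.* Suppose a private mechanism for top-$h$ discovery has error $E=0.04\kappa\lambda\alpha$. Run it on the database above. Let $M_{ab}$ be the fraction of the $j^{w-1}$ subspaces of the pair $(a,b)$ that it selects.

Changing the spins of one signal record changes one record of the database. The padding coins are independent of $U$ and of the spins, so we may treat them as internal randomness. Hence $M$ is $(\epsilon,\delta)$-differentially private in the sense of Lemma 1.

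With probability at least $0.89$, the mechanism succeeds and the conclusions of Lemma 5 hold. We verify (1) on this event.

There are at least $4h$ transversal subspaces, and $E\le kg\le N_0$. So every selected subspace is transversal, and by (5),
$$\sum_{a,b}M_{ab}=h/j^{w-1}\ge K/5.$$

Since $\sin x\ge0.99x$ on $[0,0.1]$, every pair in property 3 has $O_{ab}\ge O_*+0.47\kappa\lambda\alpha$. These pairs account for at least $j^{w-1}K/4\ge h$ subspaces. Every selected pair therefore has $O_{ab}\ge O_*+0.43\kappa\lambda\alpha$, and so
$$\rho_{ab}\sin(\lambda u_{ab})\ge0.41\lambda\alpha.$$
As $0\le\rho_{ab}\le1$ and $|\lambda u_{ab}|\le0.1$, this forces $u_{ab}\ge0.41\alpha$. Thus (1) holds.

Now apply Lemma 1 with $n_1=gP$. The rows of $\Psi$ are $c_\theta\Phi_z$, with $P$ rows for each position, so $\|\Psi\|^2\le Pg$. If $0<\delta\le1/N$, the lemma gives
$$1\le100\,P\sqrt J\,\alpha\Big(\frac{\epsilon g}{\sqrt K}+\delta g\Big)\le\frac{200}{\Lambda_0},$$
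which is false. If $\delta=0$, it gives $K\le5000\,\epsilon g\Lambda_0$, contradicting (7).

Therefore $E_{top}(h)\ge0.04\kappa\lambda\alpha\gtrsim kg\alpha$. For $\delta=0$,
$$kg\alpha\gtrsim\Lambda_0^{-12}\min\{N,\ kh/\epsilon\}.$$
For $\delta>0$,
$$kg\alpha\gtrsim\Lambda_0^{-12}\min\{N,\ kh/\epsilon,\ k\sqrt K/\epsilon\}.$$
By (5) and $h\ge\sqrt h$, these are the claimed bounds once $C$ is large enough. ∎

*Proof of Theorem 3.* The upper bounds are instances of Theorem 1. For the lower bounds, let $C'$ be the constant of Theorem 5. Apply that theorem with $h=\lfloor d^w/L^{C'}\rfloor$, use (3), and take $C=2C'+2$. ∎

## 6 Conclusion

We obtained nearly matching bounds for both subspace queries of [1] when the threshold is a sufficiently large power of $\log(Nd)$. Under pure privacy, composing the basic mechanisms is optimal up to polylogarithmic factors. Under approximate privacy, it remains so until the number of reported counts or subspaces approaches $Nd$. Beyond that point, the general mechanism of [5], which is not computationally efficient, is nearly optimal.

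The bounds are worst-case and asymptotic, and we have not optimized the exponent $C$. Two questions remain. In the last regime, the upper and lower bounds differ by about $\sqrt k\,N^{\eta/2}$, which matters when $k$ is polynomially large. For constant $k$, Theorem 4 excludes the rate of counting queries, but we do not know whether the gap is a fixed power of $N$.
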